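\documentclass{article}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hf}{\hat{f}}
\newcommand{\pms}{\{\pm1\}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\adv}{adv}

\begin{document}

\title{No middle ground:\\ A minimax theory of learning using privileged information and distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
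We determine when privileged information speeds up binary classification, and by how much, under every distribution-free assumption on the teacher. For a student class of finite VC dimension, we show that the minimax excess risk equals that of an explicit teacher-free problem, up to $o(1/\sqrt n)$. If that problem has VC dimension $d^*\ge1$, the risk is $\Theta(\sqrt{d^*/n})$. If $d^*=0$, the risk is $\calO(\log n/n)$, and it degrades with the error of the teacher, whatever the error of the student. In particular, no exponent between $1/2$ and $1$ can occur. The same dimension governs distillation into the student class, and a trichotomy of rates holds for students of infinite VC dimension.
\end{abstract}

\section{Introduction}

In \emph{learning using privileged information} (LUPI, \citealp{VV09}), a teacher attaches an annotation $z$ to each training pair $(x,y)$, and the student must later predict $y$ from $x$ alone. The annotation may be a second view of the input, a mark on the difficult examples, or a chain of reasoning. In \emph{distillation} \citep{Hinton15}, the predictions of a powerful model, often on unlabeled inputs, are used to train a model from a prescribed simple class.

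The theoretical promise of a teacher is a better rate of convergence. Without one, the excess risk over a class of VC dimension $d$ is of order $\sqrt{d/n}$. \citet{VV09} observed that a teacher who reveals the slacks of the best classifier makes the problem separable, which gives a rate close to $1/n$. \citet{PV10} gave further sufficient conditions, and \citet{LP16} explained both LUPI and distillation by postulating rates $n^{-\alpha}$ with $\alpha\in[1/2,1]$. \citet{Wang19} proved improved bounds for linear predictors and smooth losses when teacher and student agree. That paper also points out that the general question is open: which conditions make the faster rate possible, and which learning method attains it? We answer both parts for classification with the $0$-$1$ loss, the setting in which the question arose.

\paragraph{Our contributions}
We allow any assumption on the teacher that specifies which annotated examples may occur and leaves their frequencies arbitrary. To each such assumption we attach a collection of finite \emph{residual classes}. These record the disagreements between students that persist on arbitrarily large samples whose labels cannot be predicted better than by chance. Their largest VC dimension is the \emph{residual dimension} $d^*$. When there are finitely many possible annotations, it is an ordinary shattering dimension (Lemma~\ref{lem:finite}). Let $R_n$ be the minimax excess risk, and suppose first that the student class has VC dimension $d<\infty$.
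\begin{itemize}
\item To first order, a teacher does exactly one thing: it replaces the student class by the residual classes. If $V_n^*$ is the largest teacher-free minimax risk of a residual class, then $V_n^*\le R_n\le V_n^*+o(1/\sqrt n)$ (Theorem~\ref{thm:main}). Thus $R_n=\Theta(\sqrt{d^*/n})$, with absolute constants, when $d^*\ge1$.
\item If $d^*=0$, then $R_n=\calO(\log n/n)$. If the assumption fails on an unknown fraction $\eta$ of the data, the same method pays only an extra $\calO(\sqrt{\eta d\log n/n})$ (Theorem~\ref{thm:fast}). The logarithm in the fast rate is necessary up to a factor $\log\log n$ (Theorem~\ref{thm:log}).
\item With unlabeled inputs, a member of the student class attains these rates, up to one logarithm when $d^*=0$. No amount of unlabeled inputs improves on $\sqrt{d^*/n}$ (Theorem~\ref{thm:distill}).
\end{itemize}
For an arbitrary student class, $R_n$ is $\tilde\calO(1/n)$, $\tilde\Theta(1/\sqrt n)$, or exactly $1/2$, and we characterize each case (Theorem~\ref{thm:tri}). Section~\ref{sec:examples} computes $d^*$ for the standard teachers. The results are statistical, and we make no claim of computational efficiency.

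\paragraph{Notations}
An example is a triple $\omega=(x,z,y)\in\Omega=\calX\times\calZ\times\pms$. The sets $\calX,\calZ$ are arbitrary. To avoid questions of measurability, distributions have countable support. A predictor is a function $f:\calX\to[-1,1]$, read as the mean of a random sign, and its risk is $L(f)=\E[1-yf(x)]/2$. A classifier is a $\pms$-valued predictor. The internal randomness of a learner can be averaged into its output. For a sample $S$ of size $n\ge2$, $\hP$ and $\hL$ are the empirical measure and risk, and $S_{-i}$ is $S$ without its $i$-th example. The letters $c,C$ denote positive absolute constants, and $K$ denotes a constant that may depend on the teacher and the student class, but not on $n$ or the distribution. Their values may change between occurrences.

\subsection{A brief review on VC theory}

For a nonempty $G\subseteq\pms^k$, viewed as a class of functions on $[k]$, let
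\[
V_n(G)=\inf_{\psi}\sup_Q\Big(\E L_Q(\psi)-\min_{\sigma\in G}L_Q(\sigma)\Big).
\]
Here $Q$ is any distribution on $[k]\times\pms$, and $\psi$ is learned from $n$ draws of $Q$. We use four standard facts.
\begin{description}
\item[(F1)] For a family of sets of VC dimension at most $v$, where $v\ge1$, we have $\E\sup_E|P(E)-\hP(E)|\le C\sqrt{v/n}$. If $\VC(G)=v\le n$, then $c\sqrt{v/n}\le V_n(G)\le C\sqrt{v/n}$. The lower bound holds with inputs uniform on a fixed shattered set \citep[Chapters 4 and 5]{AB99}.
\item[(F2)] For every distribution $P$, a class of VC dimension $d$ can be partitioned into at most $M(d,\epsilon)$ groups of diameter at most $\epsilon$ in the distance $P(h\ne h')$ \citep{Haussler95}.
\item[(F3)] Given $d$ and $\delta>0$, there are $\epsilon>0$ and $n_0$ such that, for every class $\calH$ of VC dimension $d$, every $h\in\calH$, every $P$ and every $n\ge n_0$,
\[
\E\sup_{h'\in\calH:\,P(h'\ne h)\le2\epsilon}\big|(L-\hL)(h')-(L-\hL)(h)\big|\le\frac{\delta}{2\sqrt n}
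\]
\citep[Theorem 3.1]{GK06}.
\item[(F4)] If a family of sets has growth function $\Pi$, then with probability $1-\delta$ all its members satisfy $|P(E)-\hP(E)|\le C\big((a\hP(E))^{1/2}+a\big)$, where $a=\log(8\Pi(2n)/\delta)/n$ \citep[Theorem 5.1]{BBL05}.
\end{description}

We need (F4) for sets that are described using a few training examples. A sample-dependent family has \emph{complexity} $D$ if it has the form $\bigcup_{T\in S^r}\calE_T$, where $\calE_T$ depends only on the tuple $T$ and $(r+1)\log n+\log\Pi_{\calE_T}(2n)\le D$ for all $T$. The complexity of a family of classifiers is that of the sets $\Gamma(g)=\{\omega:g(x)=y\}$. A class of VC dimension $d\ge1$ has complexity $Cd\log n$. Forming Boolean combinations of a bounded number of sets multiplies the complexity by a bounded factor. The following routine lemma is proved in Appendix~\ref{app:dev}.

\begin{lem}\label{lem:dev}
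For a family of complexity $D$, with probability at least $1-1/n$, every member $E$ and every $s\in(0,1]$ satisfy $|P(E)-\hP(E)|\le s\hP(E)+CD/(sn)$.
\end{lem}

\section{Learning with a teacher}

A \emph{teaching model} is a family $(h_\theta,A_\theta)_{\theta\in\Theta}$. Each $h_\theta$ is a classifier, called a student, and $A_\theta\subseteq\Omega$ is the set of examples that the teacher may present under $\theta$. The student class is $\calH=\{h_\theta\}$, and the minimax excess risk is
\[
R_n=\inf_{\hf}\ \sup_{\theta}\ \sup_{P:\,P(A_\theta)=1}\ \E L(\hf)-L(h_\theta),
\]
where $\hf$ is learned from $n$ i.i.d.\ examples. We assume that some $h_\theta$ is correct on some example in $A_\theta$, so that $R_n\ge0$. A student is \emph{compatible} with a sample if it equals $h_\theta$ for some $\theta$ such that $A_\theta$ contains the whole sample. Except in Section~\ref{sec:infinite}, we assume $1\le d:=\VC(\calH)<\infty$.

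Taking $A_\theta=\Omega$ gives agnostic learning, and $A_\theta=\{y=h_\theta(x)\}$ gives realizable learning. The choice $A_\theta=\{z=yh_\theta(x)\}$ is the $0$-$1$ version of the oracle of \citet{VV09}. More generally, consider any set of admissible pairs $(h,P)$ that is distribution-free, in the sense that $P$ may be replaced by any distribution on its support. It is a teaching model, with $\theta=(h,P)$ and $A_\theta$ the support of $P$. Quantitative conditions on $P$, such as Tsybakov noise conditions or moment bounds, are not of this form.

\subsection{Predictable samples}

For a family $\calF\subseteq\Omega^N$ of samples, define its \emph{advantage}
\begin{equation}\label{e:adv}
\adv(\calF)=\inf_\mu\frac1N\sum_{i=1}^N\E_\mu\big|\E_\mu[\,y_i\mid S_{-i},x_i\,]\big|,
\end{equation}
where $\mu$ ranges over finitely supported distributions on $\calF$, and $\adv(\emptyset)=1$. We call $\calF$ \emph{predictable} if $\adv(\calF)>0$. The annotation $z_i$ is hidden when $y_i$ is predicted, as it is at test time. The first lemma turns any positive advantage into a short description of labels, by the usual boosting argument \citep{Freund95}.

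\begin{lem}\label{lem:boost}
Suppose $\adv(\calF)\ge\gamma>0$.
\begin{enumerate}
\item[(a)] There are rules $p_i:\Omega^{N-1}\times\calX\to[-1,1]$ with $\frac1N\sum_iy_i\,p_i(S_{-i},x_i)\ge\gamma$ for every $S\in\calF$.
\end{enumerate}
For any sample $S$, let $W(S)=\{p_i(T,\cdot):i\in[N],\,T\in S^{N-1}\}$. Call a subsample of $S$ \emph{easy} if it is empty, or if some convex combination $F$ of $W(S)$ has $yF(x)\ge\gamma$ on all its examples. A \emph{vote} of length $r$ is the sign of a sum of $r$ members of $W(S)$.
\begin{enumerate}
\item[(b)] If $E_1,\dots,E_N$ are subsamples of $S$ and $E_1\times\dots\times E_N\subseteq\calF$, then some $E_i$ is easy.
\item[(c)] On an easy subsample, some vote of length $\lceil2\gamma^{-2}\log(1/\xi)\rceil$ errs on at most a fraction $\xi$ of the examples.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For fixed $\mu$, the largest expected value of $\frac1N\sum_iy_ip_i$ is the expression in \eqref{e:adv}. The minimax theorem therefore gives suitable rules for each finite subfamily of $\calF$. Each sample imposes a closed constraint on the rules, which form a compact space in the product topology. So all the constraints can be met together.

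(b) Otherwise the minimax theorem gives distributions $Q_i$ on $E_i$ with $\E_{Q_i}[yw(x)]<\gamma$ for all $w\in W(S)$. Draw $S'$ from $Q_1\times\dots\times Q_N$. Conditioning on $S'_{-i}$ shows that $\E[y'_i\,p_i(S'_{-i},x'_i)]<\gamma$ for every $i$, contradicting (a).

(c) Draw $r$ members of $W(S)$ independently with the weights of $F$. By Hoeffding's inequality, their vote errs on each example with probability at most $e^{-r\gamma^2/2}\le\xi$.
\end{proof}

Votes of length $r$ have complexity $CrN\log n$. With $\xi=1/(2n)$, part (c) fits an easy subsample without error, at complexity $\calO(\log^2n)$. The next lemma treats the case of zero advantage. We divide a sample of size $km$ into consecutive \emph{blocks} $B_1,\dots,B_k$ of size $m$.

\begin{lem}\label{lem:noise}
If $\calF\subseteq\Omega^{km}$ is not predictable, there is a random $S\in\calF$ with the following property. Let $i_0,\dots,i_t$ be indices, independent of each other and of $S$, each uniform on a prescribed block. Then for every function $|F|\le1$,
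\[
\big|\E[\,y_{i_0}F(x_{i_0},\omega_{i_1},\dots,\omega_{i_t})\,]\big|\le(k+t)/m.
\]
\end{lem}
\begin{proof}
Choose $\mu$ so that the average in \eqref{e:adv} is at most $1/m$. The average over any one block is then at most $k/m$. Condition on the indices. Except with probability $t/m$, the index $i_0$ differs from the others, and then $F$ is a function of $(S_{-i_0},x_{i_0})$.
\end{proof}

\subsection{Residual classes}

\begin{dfn}
Let $G\subseteq\pms^k$ be nonempty. A sample of size $km$ is \emph{$G$-ambiguous} if, for every $\sigma\in G$, some student compatible with the sample equals $\sigma_j$ on all inputs of $B_j$, for every $j$. Write $\calF_m(G)$ for the family of these samples. The class $G$ is \emph{residual} if $\calF_m(G)$ is not predictable for any $m$. The \emph{residual dimension} $d^*$ is the largest $k$ such that $\pms^k$ is residual, or $0$ if there is no such $k$.
\end{dfn}

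Thus $d^*=0$ has a simple meaning. For some $m$, labels can be predicted with an advantage over chance on the samples of size $m$ that one compatible student labels all $+1$ and another labels all $-1$.

An empty family is predictable, so $d^*\le d$. Also, every residual class $G$ has $\VC(G)\le d^*$. Indeed, if $G$ shatters $J\subseteq[k]$, deleting the blocks outside $J$ maps $\calF_m(G)$ into $\calF_m(\pms^J)$, and by Jensen's inequality it increases none of the remaining terms in \eqref{e:adv}.

Residual classes can often be recognized by shattering alone. For $\mathbf x\in\calX^{km}$, repetitions allowed, let $Y(\mathbf x)$ be the set of label vectors of the $G$-ambiguous samples with inputs $\mathbf x$.

\begin{lem}\label{lem:finite}
If $G$ is residual, then for every $m$ some $\mathbf x\in\calX^{km}$ has $Y(\mathbf x)=\pms^{km}$. The converse holds when $\calZ$ is finite.
\end{lem}
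\begin{proof}
Suppose the condition fails at $m_0$. Ambiguity is inherited by subsamples with equal blocks, so no $Y(\mathbf x)$ shatters a set with $m_0$ indices in every block. A set of sign vectors shatters at least as many sets as it has elements \citep{Pajor85}. Hence, for large $m$ and all $\mathbf x$,
\[
|Y(\mathbf x)|\le k(m+1)^{m_0}2^{(k-1)m}\le2^{km-1}.
\]
For a random sample in $\calF_m(G)$, the chain rule for entropy, in bits, gives $\sum_iH(y_i\mid S_{-i},x_i)\le H(\mathbf y\mid\mathbf x)\le km-1$. A sign with mean $a$ has entropy at least $1-|a|$. So $\adv(\calF_m(G))\ge1/(km)$, and $G$ is not residual.

Conversely, suppose $\calF_{m_0}(G)$ is predictable. Lemma~\ref{lem:boost}(b), with each block repeated $m_0$ times, shows that every sample in $\calF_m(G)$ has an easy block. Its labels are given by a vote of length $\calO(\log m)$. Once $\mathbf x$ is fixed, at most $2km|\calZ|$ examples are available for describing the vote. Thus $|Y(\mathbf x)|\le k\,2^{(k-1)m}e^{\calO(\log^2m)}<2^{km}$ for large $m$.
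\end{proof}

\section{Analysis for learning using privileged information}

\subsection{Reduction to learning without a teacher}

Let $V_n^*$ be the supremum of $V_n(G)$ over residual classes, or $0$ if there are none. We first show that a block with unpredictable labels behaves like a single input with a noisy label.

\begin{lem}\label{lem:lower}
We have $R_n\ge V_n^*$. Moreover, for $n\ge d^*$, a learner that also receives any number $u$ of i.i.d.\ unlabeled inputs has worst-case excess risk at least $c\sqrt{d^*/n}$.
\end{lem}
\begin{proof}
Fix a residual $G\subseteq\pms^k$ and a learner $\hf$ with worst-case excess risk $R$. Put $t=n+u$, and draw $S\in\calF_m(G)$ as in Lemma~\ref{lem:noise}. Limits below are taken as $m\to\infty$. Applying that lemma to two indices of one block, with $F=y_{i_1}$, shows that the mean label of the block has second moment at most $(k+1)/m$. So the fraction of each label in each block tends to $1/2$ in probability.

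\emph{Translate} a pair $(j,v)\in[k]\times\pms$ into a uniformly random example of $B_j$ with label $v$, or any example of $B_j$ if there is none. Given $S$, this turns a distribution $Q$ of pairs into a distribution $P$ on $S$. If each block contains both labels, then for every $\sigma\in G$ some $\theta$ has $P(A_\theta)=1$ and $L_P(h_\theta)=L_Q(\sigma)$.

Now translate pairs $(j_s,v_s)$, $0\le s\le t$, independently. Give the learner the examples numbered $1,\dots,n$ and the inputs of those numbered $n+1,\dots,t$. Evaluate its output at the input of example $0$. Let $\varphi(\mathbf j,\mathbf v)$ be the expectation of the result over $S$ and the translations. If the pairs are i.i.d.\ from $Q$, then uniformly in $Q$,
\begin{equation}\label{e:sim}
\tfrac12\,\E[1-v_0\,\varphi(\mathbf j,\mathbf v)]\le\min_{\sigma\in G}L_Q(\sigma)+R+o(1).
\end{equation}
Since the blocks are asymptotically balanced,
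\[
\varphi(\mathbf j,\mathbf v)=\E\Big[\hf(x_{i_0})\prod_{s=0}^t(1+v_sy_{i_s})\Big]+o(1),
\]
where now $i_s$ is uniform on all of $B_{j_s}$, and $\hf$ is trained on the corresponding data. For $s=0$ and for $s>n$, the value $\hf(x_{i_0})$ uses example $s$ only through its input. By Lemma~\ref{lem:noise}, changing such a $v_s$ changes $\varphi$ by $o(1)$.

Set all these $v_s$ to $+1$ in the argument of $\varphi$. There are finitely many $(\mathbf j,\mathbf v)$, so \eqref{e:sim} still holds uniformly in $Q$. We obtain a learner for $G$ that predicts at $j_0$ from $n$ labeled and $u$ unlabeled points, with excess risk at most $R+o(1)$. For $u=0$ this gives $V_n(G)\le R$. For general $u$ and $d^*\ge1$, take $G=\pms^{d^*}$ and restrict to $Q$ with uniform marginal. The learner for $G$ can then generate the unlabeled points itself, and (F1) applies.
\end{proof}

For the upper bound, we reduce $\calH$ to a list whose length does not grow with $n$, and learn the labels wherever the list allows it. The \emph{cells} of a list $h_1,\dots,h_M$ are the nonempty level sets of $x\mapsto(h_1(x),\dots,h_M(x))$.

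\begin{lem}\label{lem:list}
For every $\delta>0$ there is an $M$ such that, for all large $n$, one can compute from $n$ examples a list $h_1,\dots,h_M\in\calH$, a union $U$ of its cells, and a classifier $g$ with the following properties. Whenever $P(A_\theta)=1$,
\begin{enumerate}
\item[(a)] $\E\min_aL(h_a)\le L(h_\theta)+\delta/\sqrt n$;
\item[(b)] $\E\,P(x\notin U,\ g(x)\ne y)\le\delta/\sqrt n$;
\item[(c)] $U$ is empty, or the sign patterns of $h_1,\dots,h_M$ on the cells in $U$ form a residual class.
\end{enumerate}
\end{lem}
\begin{proof}
Take $\epsilon$ from (F3), and $M>d$ at least as large as in (F2). Partition the students compatible with $S$ into at most $M$ groups of $\hP$-diameter at most $\epsilon$. Let $h_a$ minimize $\hL$ in the $a$-th group, repeating a student if there are fewer than $M$ groups. The student $h_\theta$ lies in some group $a$, and $\hL(h_a)\le\hL(h_\theta)$. For large $n$, Lemma~\ref{lem:dev} gives $P(h_a\ne h_\theta)\le2\epsilon$ with probability $1-1/n$. So (a) follows from (F3).

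There are finitely many non-residual classes $G\subseteq\pms^k$ with $k\le2^M$. For each of them fix an $m_G$ such that $\calF_{m_G}(G)$ is predictable. Pool their rules into one set $W(S)$, and let $\gamma$ be the least of their advantages. Let $U$ be the union of the cells whose examples do not form an easy subsample.

Suppose $U\ne\emptyset$ and its class of patterns $G$ is not residual. Since $h_1,\dots,h_M$ are compatible with $S$, choosing any $m_G$ examples from each cell of $U$, with repetition, gives a $G$-ambiguous sample. By Lemma~\ref{lem:boost}(b) one of these cells is easy. This contradiction proves (c).

On each cell outside $U$, let $g$ be a vote of length $\calO(\log n)$ that is correct on all examples of the cell. The set $\{x\notin U,\ g(x)\ne y\}$ has empirical measure zero. It is built from $M$ students and at most $2^M$ votes, so it belongs to a family of complexity $\calO(\log^2n)$. By Lemma~\ref{lem:dev}, its expected probability is $\calO(\log^2n/n)$, which proves (b).
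\end{proof}

\begin{thm}\label{thm:main}
For every teaching model whose student class has finite VC dimension,
\[
V_n^*\ \le\ R_n\ \le\ V_n^*+o(1/\sqrt n).
\]
In particular, if $d^*\ge1$, then $R_n/V_n^*\to1$, and $c\sqrt{d^*/n}\le R_n\le C\sqrt{d^*/n}$ for all large $n$. The lower bound holds for all $n\ge d^*$.
\end{thm}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. Fix $\delta\in(0,1/4)$, and apply Lemma~\ref{lem:list} with parameter $\delta^2$ to the first $\lceil\delta n\rceil$ examples. Both of its error terms are at most $\delta/\sqrt n$. Condition on these examples, and predict with $g$ outside $U$. If $U\ne\emptyset$, number its cells $1,\dots,k$, and let $G$ be the residual class of patterns.

Generate $n$ independent pairs in $[k]\times\pms$ as follows. With probability $1-2\delta$, read the next unused example, and if its input lies in cell $j$ of $U$, output $(j,y)$. In all other cases output $(1,v)$, with $v$ a fair sign. The probability of running out of examples is exponentially small in $n$. Apart from this event, the pairs are i.i.d.\ from some $Q$.

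Write $L_U(f)=\frac12\E[(1-yf(x))\mathbf 1\{x\in U\}]$. A pair with a fair label costs every predictor $1/2$. Hence, for predictors constant on cells, differences of $L_Q$ are $1-2\delta$ times differences of $L_U$. On $U$, predict with a learner for $G$ that is within $1/n$ of minimax. The resulting $\hf$ satisfies
\[
\E L_U(\hf)\le\min_aL_U(h_a)+\frac{V_n^*}{1-2\delta}+\calO(1/n).
\]
We now use $L_U\le L$, add the error of $g$ outside $U$, and average over the first examples. Since $V_n^*\le C\sqrt{d^*/n}$, this gives
\[
R_n\le V_n^*+\frac{\delta\,(C\sqrt{d^*}+2)}{\sqrt n}+\calO(1/n).
\]
As $\delta$ is arbitrary, $\sqrt n\,(R_n-V_n^*)\to0$. The remaining claims follow from (F1).
\end{proof}

\subsection{Optimistic rates}

When $d^*=0$, Theorem~\ref{thm:main} gives only $R_n=o(1/\sqrt n)$. To reach the fast rate we select two students. The first has the best penalized empirical performance, and the second best repairs the errors of the first. The annotations are then used to decide between them where they disagree. We state this step for general sets $\Gamma_\theta\subseteq\Omega$, to be thought of as the examples that $h_\theta$ gets right.

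\begin{lem}\label{lem:two}
Let $\calG_1,\calG_2$ be sample-dependent families of classifiers with complexities $D_1\le D_2$. Suppose that for every sample $S$ of size $n$ and all $\theta,\theta'$:
\begin{enumerate}
\item[(i)] some $g\in\calG_1$ is correct on all examples of $S$ in $\Gamma_\theta$;
\item[(ii)] some $g\in\calG_2$ is correct on the examples of $S$ in $(\Gamma_\theta\cup\Gamma_{\theta'})\cap A_\theta\cap A_{\theta'}$, except for a set of empirical measure at most $\hP(\Gamma_\theta\triangle\Gamma_{\theta'})/8$.
\end{enumerate}
Then one learner satisfies, for every distribution $P$ on $\Omega$ and every $\theta$,
\[
\E L(\hf)\le P(\Gamma_\theta^c)+C\sqrt{\frac{D_1}n\Big(P(A_\theta^c)+\frac{D_2}n\Big)}.
\]
\end{lem}
\begin{proof}
For $q=1,2$ let $\alpha_q=CD_q/n$, with twice the constant of Lemma~\ref{lem:dev}. Put $\eta_\theta=\hP(A_\theta^c)$ and $\rho_\theta=\sqrt{\alpha_1(\alpha_2+\eta_\theta)}$. On $\Gamma,\eta,\rho$ we abbreviate the subscripts $\theta_1,\theta_2,\theta_*$ to $1,2,*$. The learner is as follows.
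\begin{enumerate}
\item Choose $\theta_1$ maximizing $\hP(\Gamma_\theta)-34\rho_\theta$.
\item Choose $\theta_2$ maximizing
$J(\theta)=\hP(\Gamma_\theta\setminus\Gamma_1)-\frac14\hP(\Gamma_\theta\triangle\Gamma_1)-2\eta_\theta+2\eta_1$.
\item Take $g_1$ from (i) for $\theta_1$, and $g_2$ from (ii) for $(\theta_1,\theta_2)$. Return $\hf=(1-\lambda)g_1+\lambda g_2$, where $\lambda=\alpha_1/(2\rho_1)\le1/2$.
\end{enumerate}
Both objectives take finitely many values, so the maxima exist.

Fix a comparator $\theta_*$. For any classifier, $L(g)-P(\Gamma_*^c)=P(\Gamma_*\setminus\Gamma(g))-P(\Gamma(g)\setminus\Gamma_*)$. Apply Lemma~\ref{lem:dev} to both terms. With probability $1-4/n$, all $g\in\calG_q$ and $s\in(0,1]$ satisfy
\begin{equation}\label{e:offset}
L(g)-P(\Gamma_*^c)\le2s\,\hP(\Gamma_*\setminus\Gamma(g))-(1-s)\big(\hP(\Gamma(g))-\hP(\Gamma_*)\big)+\frac{\alpha_q}s.
\end{equation}
Define
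\[
\Delta=\hP(\Gamma_1)-\hP(\Gamma_*),\quad a=\hP(\Gamma_*\setminus\Gamma_1),\quad e=\eta_2+\tfrac18\hP(\Gamma_2\triangle\Gamma_1),\quad J=J(\theta_2).
\]
Step 1 gives $\Delta\ge34(\rho_1-\rho_*)$. Step 2 gives $J\ge J(\theta_1)=0$, and also $J\ge J(\theta_*)=a-(2a+\Delta)/4-2\eta_*+2\eta_1$. Therefore
\[
0\le a+\eta_1\le b:=2J+\Delta/2+4\eta_*.
\]
The classifier $g_2$ is correct on $\Gamma_1\cup\Gamma_2$ outside a set of empirical measure at most $\eta_1+e$, and $\hP(\Gamma_2\setminus\Gamma_1)=J+2e-2\eta_1$. So \eqref{e:offset} gives, for $s,t\in(0,1]$,
\begin{align*}
L(g_1)-P(\Gamma_*^c)&\le2sb-(1-s)\Delta+\alpha_1/s,\\
L(g_2)-P(\Gamma_*^c)&\le2t(b+e)-(1-t)(\Delta+J+e-3\eta_1)+\alpha_2/t.
\end{align*}
Take $t=\rho_1/(10(\rho_1+\rho_*))\le1/10$ and $s=\lambda t\le1/20$. Average the two bounds with weights $1-\lambda$ and $\lambda$. The terms in $b$ add up to at most $4sb$, and substituting for $b$ yields
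\begin{align*}
L(\hf)-P(\Gamma_*^c)\le{}&\lambda(9t-1)J+\lambda(3t-1)e-\beta\Delta\\
&+16s\eta_*+3\lambda\eta_1+\alpha_1/s+\lambda\alpha_2/t,
\end{align*}
where $\beta=1-(4-\lambda)s\in[0.8,1]$. The first two terms are non-positive. The four terms of the second line are at most $0.8\rho_*$, $1.5\rho_1$, $20(\rho_1+\rho_*)$ and $5(\rho_1+\rho_*)$ respectively. Hence
\[
L(\hf)-P(\Gamma_*^c)\le27(\rho_1+\rho_*)-34\beta(\rho_1-\rho_*)\le61\rho_*.
\]
Finally, $\E\eta_*=P(A_{\theta_*}^c)$. Jensen's inequality completes the proof, the failure probability $4/n$ being absorbed in the constant.
\end{proof}

\begin{thm}\label{thm:fast}
Suppose $d^*=0$, so that $\gamma:=\adv(\calF_m(\pms))>0$ for some $m$. There is a learner such that, for every distribution $P$ on $\Omega$ and every $\theta$, with $\eta=P(A_\theta^c)$,
\[
\E L(\hf)-L(h_\theta)\le C\sqrt{d\Big(d+\frac m{\gamma^2}\Big)}\,\frac{\log n}n+C\sqrt{\frac{\eta\,d\log n}n}.
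\]
In particular, $R_n=\calO(\log n/n)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:two} with $\Gamma_\theta=\Gamma(h_\theta)$ and $\calG_1=\calH$, so that $D_1=Cd\log n$. For (ii), let $g$ follow $h_\theta$ where $h_\theta=h_{\theta'}$. The remaining examples are those of $\Gamma_\theta\triangle\Gamma_{\theta'}$. They lie in the two cells where $(h_\theta,h_{\theta'})$ equals $(1,-1)$ or $(-1,1)$.

Consider the examples of $S$ that lie in one of these cells and in $A_\theta\cap A_{\theta'}$. Any $m$ of them, with repetition, form a $\pms$-ambiguous sample, so they are easy by Lemma~\ref{lem:boost}(b). On that cell, let $g$ be the vote from Lemma~\ref{lem:boost}(c) with $\xi=1/8$. Then (ii) holds. Since $g$ is built from two students and two votes of length $\calO(\gamma^{-2})$, we may take $D_2=C(d+m/\gamma^2)\log n$.
\end{proof}

\begin{rmk}
Together, Theorems~\ref{thm:main} and~\ref{thm:fast} leave no intermediate exponent. If $R_n<c/\sqrt n$ for a single $n$, then $d^*=0$ and $R_n=\calO(\log n/n)$.

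The bound of Theorem~\ref{thm:fast} has the shape of an optimistic rate, with the error $\eta$ of the teacher in place of the optimal risk of the student. The fast rate survives while $\eta=\calO(\log n/n)$, however large $L(h_\theta)$ is, and the learner need not know $\eta$. The second term is necessary in general, up to the logarithm. Indeed, take the oracle $A_\theta=\{z=yh_\theta(x)\}$ and data with $z\equiv1$. Then $\eta=L(h_\theta)$, and the teacher-free lower bound of \citet[Theorem 14.5]{DGL96} applies.
\end{rmk}

\subsection{The standard teachers}\label{sec:examples}

In each lower bound on $d^*$ in the first three examples, block $B_j$ repeats one input $x_j$, the labels are independent fair signs, and an annotation depends only on the block and the label of its example. This makes \eqref{e:adv} zero.

\paragraph{A perfect second view}
Let $A_\theta=\{y=\tau(z)\}$ for a known non-constant $\tau$, with any student in $\calH$. Every nonempty subset of a finite restriction of $\calH$ is then residual, exactly as when $A_\theta=\Omega$. By Theorem~\ref{thm:main}, the minimax risks with and without this teacher have ratio tending to $1$. However easy the teacher's own task is, this alone does not improve even the leading constant.

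\paragraph{Agreement between views}
Let $\calH_z$ be a class of classifiers on $\calZ$. For $\theta=(h,\tau)\in\calH\times\calH_z$, let $A_\theta=\{h(x)=\tau(z)\}$. This is the $0$-$1$ analogue of the agreement assumption of \citet{Wang19}. Here $d^*=\min\{d,\VC(\calH_z)\}$. A $\pms^k$-ambiguous sample contains $k$ shattered points in each view, and conversely we can pair $k$ shattered inputs with $k$ shattered annotations.

\paragraph{Correcting functions}
Following \citet{VV09} and \citet{PV10}, let a function from a class $\Phi\subseteq\pms^\calZ$ mark the errors of the student. That is, $\theta=(h,\phi)$ and $A_\theta=\{\phi(z)=yh(x)\}$. Let $s(\Phi)$ be the largest $k$ for which there are pairs $(z_j^+,z_j^-)_{j\le k}$ such that every $\sigma\in\pms^k$ has some $\phi\in\Phi$ with $\phi(z_j^\pm)=\pm\sigma_j$ for all $j$. Clearly $\lfloor\VC(\Phi)/2\rfloor\le s(\Phi)\le\VC(\Phi)$. We have
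\[
d^*=\min\{d,s(\Phi)\}.
\]
For the lower bound, use the examples $(x_j,z_j^\pm,\pm1)$ with shattered $x_j$. For the upper bound, use Lemma~\ref{lem:finite} with $m=2$ and both labels in each block. Thus the rate is fast if and only if the sets $\{\phi=1\}$ are nested. The oracle is the case $|\Phi|=1$. Otherwise the optimal rate is $\Theta(\sqrt{\min\{d,\VC(\Phi)\}/n})$.

\paragraph{Exact soft labels}
First let the labels be an arbitrary deterministic function of $x$, with no annotation and any student in $\calH$. By Lemma~\ref{lem:finite}, $d^*$ is the largest $k$ with the following property: for every $m$, there are $k$ disjoint sets of $m$ inputs on which $\calH$ realizes all $2^k$ assignments of a constant sign to each set.

The same $d^*$ governs a teacher who reveals $z=\E[y\mid x]$ under an arbitrary distribution. Deterministic labels are a special case, which gives the lower bound. For the upper bound, keep each example with probability $|z|$, relabel it by the sign of $z$, and use the learner for deterministic labels. The excess risk is $w=\E|z|$ times the excess risk under the law of a kept example. The number $N$ of kept examples satisfies $\E[1/(N+1)]\le1/(wn)$. So Theorems~\ref{thm:main} and~\ref{thm:fast} bound the excess risk by $C\sqrt{d^*/n}+K\log n/n$. For halfspaces $d^*=d$, so even exact soft labels leave the order of the minimax risk unchanged.

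\subsection{Students of infinite VC dimension}\label{sec:infinite}

A teacher can also make an unlearnable class learnable, so we now drop the assumption on $\calH$. For $q\in\{1,2\}$, let $\calF_N^{(q)}$ consist of the samples of size $N$ that have $q$ compatible students, not necessarily distinct, such that each example is classified correctly by at least one of them. Call the model \emph{$q$-predictable} if $\calF_N^{(q)}$ is predictable for some $N$. A $2$-predictable model is $1$-predictable.

\begin{thm}\label{thm:tri}
Every teaching model satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] It is $2$-predictable, and $R_n\le K\log^2n/n$.
\item[(b)] It is $1$-predictable but not $2$-predictable, and $\frac1{16\sqrt n}\le R_n\le\frac{K\log n}{\sqrt n}$.
\item[(c)] It is not $1$-predictable, and $R_n=1/2$ for all $n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Gamma_\theta=\Gamma(h_\theta)\cap A_\theta$. In case (a), the subsamples in conditions (i) and (ii) of Lemma~\ref{lem:two} are easy by Lemma~\ref{lem:boost}(b). Apply Lemma~\ref{lem:two} with $\calG_1=\calG_2$ the votes of length $\calO(\log n)$. In case (b), one such vote is correct on all examples in $\Gamma_\theta$, so its empirical risk is at most $\hL(h_\theta)$. Minimizing $\hL$ over these votes gives the upper bound, by Lemma~\ref{lem:dev} with $s=\log n/\sqrt n$.

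In case (c), draw $S\in\calF_N^{(1)}$ from Lemma~\ref{lem:noise} with one block, and let $P$ be uniform on $S$. A compatible student has risk zero, while every learner has $\E[y\hf(x)]\le(n+1)/N$. Letting $N\to\infty$ gives $R_n\ge1/2$, and $\hf\equiv0$ attains this.

For the lower bound in (b), draw $S\in\calF_N^{(2)}$ in the same way, with students $h,h'$. Put $a_i=y_ih(x_i)$, so that $y_ih'(x_i)\ge-a_i$, and let $\bar a$ be the mean of the $a_i$. With $\tau=1/(4\sqrt n)$, let $P_\pm$ give index $i$ the mass $(1\pm\tau(a_i-\bar a))/N$, and choose the sign by a fair coin. Under $P_\pm$, the better of $h,h'$ has correlation at least $|\bar a\pm\tau(1-\bar a^2)|$ with the label. The average of this over the sign is
\[
\max\{|\bar a|,\tau(1-\bar a^2)\}\ge\tau(1-\tau^2)\ge15\tau/16.
\]
The correlation of $\hf$ is $I\pm\tau I'$, where
\[
I=\frac1N\sum_iy_i\hf(x_i),\qquad I'=\frac1N\sum_i(a_i-\bar a)y_i\hf(x_i),\qquad|I'|\le1.
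\]
Let $P_0$ be uniform on the indices. Given $S$, we have $\chi^2(P_\pm^n\|P_0^n)\le e^{1/16}-1$. So $P_+^n$ and $P_-^n$ are at total variation distance at most $(e^{1/16}-1)^{1/2}<0.26$, and the term $\pm\tau I'$ has mean at most $0.26\tau$. When training on $P_0$, Lemma~\ref{lem:noise} gives $\E I^2\le(n+2)/N$. By Cauchy--Schwarz, $\E I\to0$ as $N\to\infty$ also when training on $P_\pm$. The gap in correlation is twice the gap in risk, so $2R_n\ge(15/16-0.26)\tau\ge\tau/2$.
\end{proof}

\section{Analysis for distillation}

The predictors constructed so far need not belong to $\calH$, whereas distillation must deliver a student. This restriction can destroy the fast rate. Suppose there are two inputs with known opposite labels, and $\calH$ consists of the two constants. Then $d^*=0$, but choosing the better constant amounts to finding the sign of the bias of a coin, which costs $c/\sqrt n$. Unlabeled inputs remove this obstacle for every teacher.

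\begin{thm}\label{thm:distill}
Let $d<\infty$. From $n$ examples and $n^2$ unlabeled inputs one can select $\hat h\in\calH$ such that, whenever $P(A_\theta)=1$,
\[
\E L(\hat h)-L(h_\theta)\le C\sqrt{\frac{d^*}n}+\frac{K\log^2n}n.
\]
Conversely, for $n\ge d^*$ and any number of unlabeled inputs, every learner has worst-case excess risk at least $c\sqrt{d^*/n}$.
\end{thm}
\begin{proof}
The converse is in Lemma~\ref{lem:lower}. Small $n$ can be absorbed in $K$.

Suppose $d^*\ge1$, and apply Lemma~\ref{lem:list} with $\delta=1$ to the first half of the sample. Estimate $L(h_a)$ by adding the frequency of $\{x\in U,\ h_a(x)\ne y\}$ in the second half to the frequency of $\{x\notin U,\ h_a(x)\ne g(x)\}$ among the unlabeled inputs. These two families of events have VC dimensions at most $d^*$ and $d$. By (F1) and Lemma~\ref{lem:list}(b), the largest estimation error has expectation at most $C\sqrt{d^*/n}+C\sqrt d/n$. Return the $h_a$ with the smallest estimate, and use Lemma~\ref{lem:list}(a).

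Suppose $d^*=0$. For compatible students $h,h'$, construct $g_{h,h'}$ as in Theorem~\ref{thm:fast}, but with $\xi=1/(2n)$. It is correct on every training example where $h\ne h'$. By Lemma~\ref{lem:dev}, with probability $1-1/n$, all such pairs satisfy
\[
P(h\ne h',\ g_{h,h'}\ne y)\le K\log^2n/n.
\]
We estimate $L(h)-L(h')=\frac12\E[y(h'-h)]$ by the average $\hat\Delta(h,h')$ of $\frac12g_{h,h'}(h'-h)$ over the unlabeled inputs. Given $S$, there are at most $e^{K\log^2n}$ votes. So these functions are differences of indicators from a family of VC dimension at most $K\log^2n$. By (F1), the supremum $\zeta$ of the estimation errors has $\E\zeta\le K\log^2n/n$.

Return a compatible $\hat h$ minimizing $\max_{h'}\hat\Delta(h,h')$. With $h,h'$ ranging over compatible students,
\[
L(\hat h)-L(h_\theta)\le\max_{h'}\hat\Delta(\hat h,h')+\zeta\le\inf_h\sup_{h'}\big(L(h)-L(h')\big)+2\zeta=2\zeta.\qedhere
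\]
\end{proof}

\begin{rmk}
The usual form of distillation labels the unlabeled inputs once, with a single teacher model. In the fast case above, each comparison between two students has its own teacher model, which needs to be accurate only where those two students disagree. Elsewhere the labels may be pure noise.
\end{rmk}

\section{Related work}

The analyses of LUPI by \citet{VV09}, \citet{PV10} and \citet{Wang19} give sufficient conditions for particular algorithms. \citet{SS23} corrected the capacity analysis of privileged empirical risk minimization, and showed that its bound improves on the standard one only when the correcting class is not much richer than the student class. Section~\ref{sec:examples} determines the optimal rate for exact correcting functions over all algorithms. \citet{Bokov26} measure the potential of privileged information by comparing PAC-Bayes bounds. For annotations that are chains of thought, \citet{AML25} give distribution-dependent bounds, and \citet{HMM26} study realizable autoregressive classes.

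The closest results concern particular teaching models. For deterministic labels without annotations, \citet{BU14} showed that the rate is fast exactly when the disagreement sets of $\calH$ have bounded size. This is the condition $d^*=0$ for that model, and \citet{BHMS26} sharpened the bounds that hold under it. \citet{BB11} proved a trichotomy for selecting from a class when the labeling is known. \citet{BZ21} extended the result of \citet{BU14} to bounded noise, a quantitative assumption outside our setting. They showed that it suffices to do slightly better than chance where two near-optimal classifiers disagree. Lemma~\ref{lem:two} builds on this idea and on the two-step selection of \citet{Audibert07}. Our results show that a condition of this kind is necessary as well as sufficient for every distribution-free teacher, and identify the minimax risk when it fails.

Several tools come from elsewhere. The advantage \eqref{e:adv} is a form of one-inclusion density \citep{HLW94,DS14}. Boosting a leave-one-out rule into a short description is standard \citep{DMY16,AHHM21}. The list of local empirical minimizers in Lemma~\ref{lem:list} follows \citet{RST17}. The use of unlabeled data to pass from an arbitrary predictor to a simple one was analyzed by \citet{USB11}.

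\clearpage
\appendix

\section{Deviations for sample-dependent families}\label{app:dev}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
If $r>n/2$, the bound is trivial for large enough $C$. Otherwise, fix the $r$ indices that define $T$ and condition on those examples. Apply (F4) to $\calE_T$ on the remaining examples, of which there are at least $n/2$, with $\delta=n^{-r-1}$. Their empirical measure differs from $\hP$ by at most $r/n$ on every set. Take a union bound over the $n^r$ choices of indices, and use $\sqrt{ab}\le sa+b/s$.
\end{proof}

\section{The logarithm in the fast rate}

\begin{thm}\label{thm:log}
There is a teaching model with $d=1$ and $d^*=0$ such that $R_n\ge c\log n/(n\log\log n)$ for all large $n$.
\end{thm}
\begin{proof}
\emph{The model.} Let $\calX=\{x_0\}\cup\mathbb N^2$, and call $\{r\}\times\mathbb N$ row $r$, for $r\ge1$. The students are $h_0\equiv-1$ and the classifiers $h_r$ that equal $+1$ exactly on row $r$. So $d=1$. A parameter $\theta$ consists of a student and a finite list $(v_{r,1},\dots,v_{r,\ell_r})$ for every row. The set $A_\theta$ contains
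\begin{itemize}
\item the example $(x_0,\emptyset,-1)$;
\item the negative examples $\big((r,v_{r,t}),(v_{r,1},\dots,v_{r,t}),-1\big)$, for $1\le t\le\ell_r$;
\item the positive examples $((r,v),\emptyset,+1)$, for $v$ not in the list of row $r$.
\end{itemize}
A $\pms$-ambiguous sample lies in one row. Predict $-1$ at $(r,v)$ exactly when $v$ occurs in the annotation of another example. This errs only on a negative example whose annotation is strictly the longest. So $\adv(\calF_3(\pms))\ge1/3$, and $d^*=0$.

\emph{The prior.} Let $b=\lfloor\log n/(5\log\log n)\rfloor$, and let $q$ be a large integer. For rows $1,\dots,n$, draw independent lists with $\Pr(\ell_r=j)=2^{-j-1}$ for $j\ge0$, and with i.i.d.\ entries uniform on $[q]$. Draw a special row $r^*$ uniformly from $[n]$. Put $b_{r^*}=b$, and $b_r=1/10$ for the other rows.

Define a measure $\Lambda$ with mass $2n$ on the example at $x_0$, mass $1$ on each listed negative example, and mass $b_r/q$ on $((r,v),\emptyset,+1)$ for all $r\in[n]$ and $v\in[q]$. Its total mass satisfies $\E|\Lambda|\le5n$. Obtain $\Lambda'$ by deleting the positive examples at listed inputs. Then $\Lambda'/|\Lambda'|$ is admissible, with student $h_{r^*}$.

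A Poisson process of intensity $\Lambda'$ has at least $n$ points, except with exponentially small probability. So some estimator based on this process has expected excess loss at most $5n(R_n+1/n)$, when the loss is integrated against $\Lambda'$. The deleted mass is at most $b\sum_r\ell_r/q$. Replacing $\Lambda'$ by $\Lambda$, in both the process and the loss, therefore changes this expectation by an amount that vanishes as $q\to\infty$ for fixed $n$. It suffices to show that under $\Lambda$, for every $q$, every estimator $f$ has expected excess loss at least $(1-o(1))b$.

\emph{The posterior.} Given the process, the number $j$ of entries of a list beyond its longest observed prefix has probability proportional to $(2e)^{-j}$. Its mean is $1/(2e-1)>1/5$, and these entries are uniform on $[q]$. Let $N_r$ be the number of positive points in row $r$. The posterior probability $\pi_r$ that $r^*=r$ is proportional to $(10b)^{N_r}$.

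Let $p_r\in[0,1]$ be the average of $(1+f(r,v))/2$ over $v\in[q]$. The posterior expected loss of $f$, minus that of $h_0$, is at least
\[
\sum_rp_r\Big(\frac15-\frac1{10}-b\pi_r\Big)\ge-b\sum_r\pi_r\mathbf 1\Big\{\pi_r>\frac1{10b}\Big\}.
\]
The loss of $h_{r^*}$ minus that of $h_0$ is $\ell_{r^*}-b$, with mean $1-b$. So the expected excess loss is at least $b-1-b\Pr(\pi_{r^*}>1/(10b))$.

We have $\pi_{r^*}\le1/(10b)$ as soon as some row has $N_r>N_{r^*}$. With probability tending to one, $N_{r^*}<2b$. Each of the other $n-1$ rows independently has $N_r=2b$ with probability at least $e^{-1/10}(20b)^{-2b}$, which exceeds $n^{-1/2}$ for large $n$. Hence $\Pr(\pi_{r^*}>1/(10b))\to0$, and $R_n\ge(1-o(1))\,b/(5n)$.
\end{proof}

\end{document}
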